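# Approximating the Sensitivity of COUNT Range Queries: A Factor of 3/2 from Maximal Cliques, and Matching Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Laplace mechanism needs an upper bound on the sensitivity of a query set. For range queries, Inan, Gursoy and Saygin obtain such bounds by solving clique problems on the graph of overlapping ranges. We ask how closely sensitivity can be bounded once these clique problems are easy. We consider non-constant COUNT queries with rectangular ranges over arbitrarily many attributes, where neighboring databases differ by the replacement of one record. We show that the best worst-case factor obtainable from the graph alone is 2. We then combine maximal cliques with a linear program to obtain the factor $3/2+\eta$, for any fixed $\eta>0$, in time polynomial in the input size and the number of maximal cliques. Every constant factor below $3/2$ is NP-hard, even with only two maximal cliques. Finally, assuming the Unique Games Conjecture and P $\ne$ NP, we determine the best polynomial-time factor for every hereditary class of overlap graphs on which maximum clique is solvable in polynomial time. It is always $1$, $3/2$ or $2$.

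**Index Terms**—Differential privacy, sensitivity, range queries, clique problems, linear programming, hardness of approximation.

## 1 Introduction

A statistical database should reveal facts about a population while revealing little about any one person. Differential privacy makes this requirement precise, and the Laplace mechanism meets it by perturbing each answer [1]. The noise is proportional to the sensitivity $S$ of the query set, which is the largest total change in the answers when one record is replaced. A curator who does not know $S$ may use an upper bound instead. If that bound is too large by a factor $\rho$, then so is the noise in every answer.

Computing $S$ for range queries is NP-hard [2]. Inan, Gursoy and Saygin [3] approach the problem through a graph $G$ that joins two queries when their ranges intersect. They bound $S$ by twice the size of a maximum clique and, more tightly, by the size of the largest union of two maximal cliques. They also exhibit two sets of COUNT queries with the same graph and with sensitivities 2 and 3, so the graph does not determine $S$.

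This leaves a natural question. *If the clique problems on $G$ are easy, how much difficulty remains in computing $S$?* An algorithm may inspect the ranges as well as the graph, so the example above does not rule out an efficient exact solution. The hardness of finding cliques does not rule one out either.

In this paper, we answer the question for COUNT queries. The ranges can be used to improve on every bound computed from the graph alone, and the improvement has a sharp limit.

### 1.1 Overview and contributions

Consider a table with an attribute `Level` taking values $0,\dots,5$, and the following six queries:

- Q1: `SELECT COUNT(*) FROM T WHERE Level <= 4`
- Q2: `SELECT COUNT(*) FROM T WHERE Level >= 1`
- Q3–Q6: `SELECT COUNT(*) FROM T WHERE Level = j`, for $j=1,2,3,4$

Changing the level of a record changes exactly two answers, so $S=2$. The maximum clique bound of [3] is 6, and its union bound is 4. The bound developed here is at most 3.

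Our method uses two maximal cliques to locate, approximately, the old and the new record. A linear program then describes how far each record may move from its clique. Its optimum is our upper bound. To show that the bound is accurate, we round the solution to two boxes and choose opposite random corners of them.

Call a number between $S$ and $\rho S$ a *$\rho$-bound*. Under the assumptions of Sec. 2.1, our contributions are the following.

- We show that the two bounds of [3] have worst-case factors exactly 3 and 2, and that no bound depending only on $G$ has a factor below 2. One maximum clique computation on a suitable induced subgraph already gives a 2-bound (Th. 1 and Cor. 1).
- We give a deterministic algorithm that computes a $(3/2+\eta)$-bound in time polynomial in the input size and the number of maximal cliques, for every fixed $\eta>0$ (Th. 7). On hereditary classes with polynomially many maximal cliques, we compute a $3/2$-bound in polynomial time (Th. 6).
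- We prove that every constant factor below $3/2$ is NP-hard, even if $G$ has two maximal cliques (Th. 10). This uses no unproved conjecture.
- We classify hereditary classes of overlap graphs as in Tab. 1 (Th. 11). A class is *hereditary* if it is closed under deleting vertices, that is, under dropping queries. A *cocktail party graph* is the complement of a perfect matching.

| The hereditary class contains | Polynomial-time factor | NP-hard constant factors |
|---|---|---|
| not all complete graphs | $1$ | none |
| all complete graphs, but not all cocktail party graphs | $3/2$ | below $3/2$ |
| all cocktail party graphs | $2$, if maximum clique is polynomial on the class | below $2$ |

TABLE 1: Approximability of sensitivity. The last column assumes the Unique Games Conjecture (UGC) [4].

A proof of the UGC has recently been announced [5]. We nevertheless mark each statement that uses it.

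Sec. 2 fixes the model. Sec. 3 analyzes what cliques give directly. Sec. 4 introduces the linear program and its rounding, and Sec. 5 turns them into sensitivity bounds. Sec. 6 proves the lower bounds and the classification. Related work is discussed in Sec. 7, and Sec. 8 concludes.

## 2 Preliminaries

### 2.1 Assumptions on the schema and the queries

Records belong to a domain $\Omega=\Omega_1\times\dots\times\Omega_d$, where each $\Omega_i$ is totally ordered. The number $d$ of attributes is part of the input. A *box* is a product of non-empty intervals.

The query set $Q$ consists of $n\ge1$ COUNT queries whose ranges are boxes. We use the same symbol for a query and its range, although different queries may have equal ranges. Neighboring databases have the same size and differ in one record. Queries with range $\emptyset$ or $\Omega$ therefore have constant answers, and we assume that they have been removed.

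We cut each $\Omega_i$ at the ends of the query intervals and merge the values within each piece. This changes neither the sensitivity nor the intersections of ranges. We may thus assume that $|\Omega_i|\le 2n+1$.

### 2.2 Sensitivity

**Definition 1 (Popularity set [2]).** The popularity set of a record $r$ is $P(r)=\{q\in Q: r\in q\}$. A query *separates* two records if it contains exactly one of them. The number of queries separating $x$ and $y$ is $\Delta(x,y)=|P(x)\,\triangle\,P(y)|$.

Replacing $x$ by $y$ changes the answer to each separating query by one and changes no other answer. The $L_1$ sensitivity is therefore [3, Th. 3]

$$S=S(Q)=\max_{x,y\in\Omega}\Delta(x,y). \tag{1}$$

### 2.3 Clique problems

**Definition 2 (Overlap graph [3]).** The overlap graph $G$ has vertex set $Q$. Two queries are adjacent if their ranges intersect.

We do not need the additional sink vertex used in [3]. For $T\subseteq Q$, let $range_T$ be the intersection of the members of $T$, with $range_\emptyset=\Omega$. Pairwise intersecting intervals have a common point. Applying this on each attribute shows that $range_T\ne\emptyset$ exactly when $T$ is a clique.

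We write $\omega$ for the maximum clique size of $G$ and $M$ for its number of maximal cliques. The maximal cliques can be listed in time $O(n^3M)$ [6]. The *union bound* of [3] is

$$U=\max\{|K\cup K'| : K,K' \text{ are maximal cliques of } G\}.$$

Every popularity set is a clique, so $S\le U\le\min(n,2\omega)$.

**Definition 3 (Cocktail party number).** Let $CP_k$ be the complement of a perfect matching on $2k$ vertices. We denote by $t$ the largest $k$ for which $G$ has an induced $CP_k$. If $G$ is complete, then $t=0$.

It is known that $2^t\le M\le n^{2t}$ [7], [8]. Hence a hereditary class has polynomially many maximal cliques exactly when it omits some cocktail party graph.

## 3 Sensitivity Analysis with Cliques

We begin with two elementary results. They supply the factors 2 and 1 in Tab. 1.

### 3.1 Bounding $S$ with one maximum clique

Let $\bot$ and $\top$ be the records that take, respectively, the smallest and the largest value of every attribute. No query contains both, since its range would then be $\Omega$. Let $n_1$ be the number of queries containing exactly one of them. Let $Q_0$ be the set of remaining queries, and let $\omega_0$ be the maximum clique size of $G[Q_0]$, taken to be 0 if $Q_0$ is empty.

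**Theorem 1.** We have $S\le U\le n_1+2\omega_0\le 2S$ and $2\omega\le 3S$.

*Proof:* A union of two cliques has at most $2\omega_0$ members in $Q_0$ and at most $n_1$ others. So $U\le n_1+2\omega_0$.

Let $p$ lie in all members of a maximum clique of $G[Q_0]$. Each of them separates $p$ from both $\bot$ and $\top$. Each query outside $Q_0$ separates $p$ from exactly one of these records. Therefore

$$n_1+2\omega_0\le\Delta(p,\bot)+\Delta(p,\top)\le2S.$$

Now let $p$ lie in all members of a maximum clique of $G$. Each of them contains one or two of $p,\bot,\top$, so it separates exactly two of the three pairs. Summing over the pairs gives $2\omega\le3S$. □

In the example of Sec. 1.1, $U=2S$ and $\min(n,2\omega)=3S$. Both factors are therefore attained.

### 3.2 The case of small cliques

**Theorem 2.** $S$ can be computed exactly in time $4^{\omega}M^2\,\mathrm{poly}(n,d)$.

*Proof:* There are at most $2^\omega M$ cliques, including the empty one. By inclusion–exclusion, the number of records whose popularity set equals a given clique $T$ is

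$$\sum_{\text{cliques } T'\supseteq T}(-1)^{|T'|-|T|}\,|range_{T'}|.$$

Each $|range_{T'}|$ is a product of $d$ interval sizes. We can thus determine which cliques are popularity sets, and evaluate Eq. 1 over all pairs of them. □

## 4 A Linear Programming Model of a Query Set

### 4.1 Frames and their programs

A frame records a guess about the two records in Eq. 1. For each record, it specifies a box meant to contain it and a reference point in that box.

**Definition 4 (Frame).** A frame is a tuple $F=(p,X,p',Y)$, where $X$ and $Y$ are boxes, $p\in X$ and $p'\in Y$. It determines three disjoint sets of queries:

$$A=\{q: p\in q,\ q\cap Y=\emptyset\},\qquad B=\{q: p'\in q,\ q\cap X=\emptyset\},\qquad C=\{q: p,p'\in q\}.$$

A *half-space* is a non-empty proper subset of $\Omega$ of the form $\{r:r_i\ge c\}$ or $\{r:r_i\le c\}$. Its *direction* is $+$ in the first case and $-$ in the second. There are $O(nd)$ half-spaces.

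For a box $q$, let $out(q)$ be the set of inclusion-maximal half-spaces disjoint from $q$. It has at most one member for each attribute and direction. A record is outside $q$ exactly when it lies in a member of $out(q)$.

The program of a frame has variables $\alpha_h,\beta_h\in[0,1]$ for every half-space $h$. They represent the events that the first and the second record lie in $h$. It also has a variable $\lambda_q\in[0,1]$ for every $q\in A\cup B\cup C$, representing separation by $q$. We denote by $LP(F)$ the maximum of $\sum_q\lambda_q$ subject to the following constraints:

$$\alpha_h\le\alpha_{h'}\ \text{ and }\ \beta_h\le\beta_{h'}\qquad\text{if } h\subseteq h'; \tag{2}$$

$$\alpha_h=0\ \text{ if } h\cap X=\emptyset,\qquad \beta_h=0\ \text{ if } h\cap Y=\emptyset; \tag{3}$$

$$\lambda_q\le1-\alpha_h\ \ (q\in A),\qquad \lambda_q\le1-\beta_h\ \ (q\in B),\qquad\text{for } h\in out(q); \tag{4}$$

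$$\lambda_q\le2-\alpha_h-\beta_{h'}\qquad\text{for } q\in C \text{ and } h,h'\in out(q); \tag{5}$$

$$\lambda_q\le\sum_{h\in out(q)}(\alpha_h+\beta_h)\qquad\text{for } q\in C. \tag{6}$$

In Eq. 5, the case $h=h'$ is included. The program can be solved in time $\mathrm{poly}(n,d)$.

**Theorem 3.** For any $x\in X$ and $y\in Y$, the value $LP(F)$ is at least the number of queries in $A\cup B\cup C$ that separate $x$ and $y$. Moreover, $LP(F)\le U$.

*Proof:* Let $\alpha_h$ and $\beta_h$ be the indicators of $x\in h$ and $y\in h$. Let $\lambda_q$ indicate that $q$ separates $x$ and $y$. Eqs. 2 and 3 hold, and Eqs. 4–6 need checking only when $\lambda_q=1$.

A query in $A$ misses $y$, so it separates the records only if it contains $x$. The same applies to $B$ with the records exchanged. This gives Eq. 4. A separating query in $C$ contains one record, which gives Eq. 5, and misses the other, which gives Eq. 6.

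Finally, $A\cup B\cup C\subseteq P(p)\cup P(p')$, so $LP(F)\le U$. □

### 4.2 Rounding the program

The next theorem is the main step of the paper. It holds whether or not the frame is a good guess.

**Theorem 4.** For every frame $F$, there are records $u,v$ with $\Delta(u,v)\ge\frac23LP(F)$. Consequently, $LP(F)\le\frac32S$.

*Proof:* Fix an optimal solution. Choose a threshold $\theta$ uniformly from $[-\frac12,1]$. Independently, choose $\sigma$ uniformly from $\{+,-\}^d$. Define

$$R=\Omega\setminus\bigcup\{h: p\notin h,\ \alpha_h\le\theta\},\qquad R'=\Omega\setminus\bigcup\{h: p'\notin h,\ \beta_h\le\tfrac12-\theta\}.$$

These are boxes containing $p$ and $p'$, respectively. The *$\sigma$-corner* of a box takes the largest value of attribute $i$ in the box if $\sigma_i=+$, and the smallest otherwise. Let $u$ be the $\sigma$-corner of $R$, and let $v$ be the $(-\sigma)$-corner of $R'$.

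Say that a half-space on attribute $i$ *agrees* with $\sigma$ if its direction is $\sigma_i$. Then

$$\begin{aligned}
&\text{if } p\notin h: && u\in h\iff h\text{ agrees with }\sigma\text{ and }\theta<\alpha_h;\\
&\text{if } p'\notin h: && v\in h\iff h\text{ does not agree with }\sigma\text{ and }\theta>\tfrac12-\beta_h.
\end{aligned}\tag{7}$$

To see this, take $h=\{r:r_i\ge c\}$ with $c>p_i$. If $\sigma_i=-$, then $u_i\le p_i$, so $u\notin h$. If $\sigma_i=+$, then $u\in h$ exactly when no half-space $\{r:r_i\ge c'\}$ with $p_i<c'\le c$ was removed in forming $R$. By Eq. 2, this is equivalent to $\theta<\alpha_h$. The other cases are symmetric.

We will show that every $q\in A\cup B\cup C$ satisfies

$$\Pr[q\text{ separates }u\text{ and }v]\ge\tfrac23\lambda_q. \tag{8}$$

Summing Eq. 8 gives $\mathbb E\,\Delta(u,v)\ge\frac23LP(F)$, which proves the theorem. Fix $q$, and write

$$\lambda=\lambda_q,\qquad a=\max_{h\in out(q)}\alpha_h,\qquad b=\max_{h\in out(q)}\beta_h.$$

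*Queries in $A$ or $B$.* Suppose that $q\in A$. Let $\pi$ be the probability that the $\sigma$-corner of $\Omega$ lies in $q$. If $\theta\ge a$, then $u\in q$ by Eq. 7. If $\theta<0$, then $R=\Omega$. These two events are disjoint, so

$$\Pr[u\in q]\ge\tfrac23(1-a)+\tfrac13\pi.$$

If $\theta\le\frac12$, then Eq. 3 gives $R'\subseteq Y$, and so $v\notin q$. If $\theta>\frac12$, then $R'=\Omega$. Hence $\Pr[v\in q]=\frac13\pi$. The separation probability is at least

$$\Pr[u\in q]-\Pr[v\in q]\ge\tfrac23(1-a)\ge\tfrac23\lambda,$$

where the last step uses Eq. 4. The case $q\in B$ is symmetric, because $(\frac12-\theta,-\sigma)$ has the same distribution as $(\theta,\sigma)$.

*Queries in $C$.* Let $J$ be the set of members of $out(q)$ that agree with $\sigma$. Put

$$a_J=\max_{h\in J}\alpha_h,\qquad b_J=\max_{h\in out(q)\setminus J}\beta_h,\qquad s_J=a_J+b_J,$$

where a maximum over the empty set is defined to be $-\frac12$. By Eq. 7,

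$$u\notin q\iff\theta<a_J,\qquad v\notin q\iff\theta>\tfrac12-b_J.$$

Both $a_J$ and $\frac12-b_J$ lie in $[-\frac12,1]$. Apart from endpoints, $q$ fails to separate $u$ and $v$ exactly when $\theta$ lies between these two numbers. The interval between them has length $\ell_J=|s_J-\frac12|$. The separation probability is thus $1-\frac23\mathbb E\,\ell_J$, and Eq. 8 becomes

$$\mathbb E\,\ell_J\le\tfrac32-\lambda. \tag{9}$$

Call $J$ *proper* if it is neither empty nor all of $out(q)$. For proper $J$, we have $0\le s_J\le a+b$. Since $\lambda\le1$, and $\lambda\le2-a-b$ by Eq. 5,

$$\ell_J\le\max\left(\tfrac12,\ a+b-\tfrac12\right)\le\tfrac32-\lambda. \tag{10}$$

If $out(q)$ contains two half-spaces on the same attribute, then exactly one of them agrees with $\sigma$. In that case $J$ is always proper, and Eq. 9 follows.

Otherwise, $J$ is uniform among the $2^k$ subsets of $out(q)$, where $k=|out(q)|\ge1$. The two subsets that are not proper satisfy

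$$\ell_{out(q)}+\ell_\emptyset=(1-a)+(1-b). \tag{11}$$

If $\lambda\le a+b$, this sum is at most $2-\lambda\le2(\frac32-\lambda)$. Together with Eq. 10, this proves Eq. 9.

It remains to treat $a+b<\lambda$. Here Eq. 6 forces $k\ge2$. Every proper $J$ has $s_J\in[0,1]$, and so $\ell_J=\frac12-\min(s_J,1-s_J)$. Define

$$g=\sum_{J\text{ proper}}\min(s_J,1-s_J),$$

a sum of non-negative terms. Using Eq. 11, we obtain

$$\mathbb E\,\ell_J=\tfrac12+2^{-k}(1-a-b-g). \tag{12}$$

We distinguish two cases.

- Some proper $J$ has $s_J\ge\frac12$. Then $g\ge1-s_J\ge1-a-b$.
- Every proper $J$ has $s_J<\frac12$. Then $g=\sum_{J\text{ proper}}a_J+\sum_{J\text{ proper}}b_J$. Keep only the singletons in the first sum and only their complements in the second. This gives $g\ge\sum_{h\in out(q)}(\alpha_h+\beta_h)\ge\lambda$, by Eq. 6.

In both cases, $1-a-b-g\le1-\lambda$. Eq. 12 now yields

$$\mathbb E\,\ell_J\le\tfrac12+2^{-k}(1-\lambda)\le\tfrac32-\lambda.$$

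This proves Eq. 9 and the theorem. □

The rounding is needed only for the analysis. Our algorithms return values of linear programs and use no randomness, so they cannot underestimate $S$ by chance.

## 5 Bounding Sensitivity Using the Linear Program

By Th. 4, no frame has value above $\frac32S$. We now construct a short list of frames that includes one of value at least $S$, or nearly $S$.

For each maximal clique $K$ of $G$, fix a record $p_K\in range_K$. Alg. 1 uses these records as reference points. It takes its boxes from a family $\mathcal T$ of cliques, which we choose below.

**Algorithm 1** Bounding $S$ with frames

```
1: function SENS-LP(query set Q, family 𝒯 of cliques)
2:     list the maximal cliques of G
3:     L ← 0
4:     for each ordered pair K, K' of maximal cliques, possibly equal, do
5:         for each T, T' in 𝒯 with T ⊆ K and T' ⊆ K' do
6:             F ← (p_K, range_T, p_K', range_T')
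7:             L ← max(L, LP(F))
8:     return L
```

Th. 3 and Th. 4 show that the output satisfies $L\le\min(U,\frac32S)$ for every $\mathcal T$.

To bound $L$ from below, fix records $x,y$ with $\Delta(x,y)=S$. Let

$$V=P(x)\setminus P(y),\qquad W=P(y)\setminus P(x),\qquad G_{xy}=G[V\cup W].$$

The sets $V$ and $W$ are disjoint cliques, and $|V|+|W|=S$. The algorithm does not know them.

**Definition 5 (Anchor).** For $e\ge0$, a set $T\subseteq V$ is an $e$-anchor of $V$ if every maximal clique of $G_{xy}$ containing $T$ omits at most $e$ members of $V$. An $e$-anchor of $W$ is defined in the same way.

**Theorem 5.** If $\mathcal T$ contains an $e$-anchor $T$ of $V$ and an $e$-anchor $T'$ of $W$, then Alg. 1 returns $L\ge S-2e$.

*Proof:* Put $X=range_T$ and $Y=range_{T'}$, so that $x\in X$ and $y\in Y$. Let $W_0$ consist of the members of $W$ that intersect $X$. Let $V_0$ consist of the members of $V$ that intersect $Y$.

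Every member of $W_0$ intersects every member of $T$, so $T\cup W_0$ is a clique. Extend it first to a maximal clique of $G_{xy}$, and then to a maximal clique $K$ of $G$. Since $T$ is an $e$-anchor, $|V\setminus K|\le e$. Similarly, there is a maximal clique $K'\supseteq T'\cup V_0$ of $G$ with $|W\setminus K'|\le e$.

Alg. 1 examines the frame $F=(p_K,X,p_{K'},Y)$. Take any $q\in V\cap K$, and note that $p_K\in q$. If $q$ is disjoint from $Y$, then $q\in A$. Otherwise $q\in V_0\subseteq K'$, so $p_{K'}\in q$ and $q\in C$. By symmetry, $W\cap K'\subseteq B\cup C$.

Thus at least $S-2e$ queries in $A\cup B\cup C$ separate $x$ and $y$. Th. 3 gives $LP(F)\ge S-2e$. □

### 5.1 Bounding $S$ when $t$ is small

**Theorem 6.** A number $L$ with $S\le L\le\min(U,\frac32S)$ can be computed deterministically in time $n^{O(t)}\,\mathrm{poly}(n,d)$.

*Proof:* Find $t$ by searching for induced copies of $CP_1,CP_2,\dots$ in turn. Run Alg. 1 with $\mathcal T$ equal to the family of all cliques of size at most $t$, including the empty clique. It solves at most $M^2(n+1)^{2t}\le(n+1)^{6t}$ programs. By Th. 5 and symmetry, it suffices to find a 0-anchor of $V$ of size at most $t$.

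For $T\subseteq V$, let $N(T)$ be the set of members of $W$ that are disjoint from some member of $T$. Choose an inclusion-minimal $T\subseteq V$ with $N(T)=N(V)$.

By minimality, each $q\in T$ has a partner in $W$ that is disjoint from $q$ and from no other member of $T$. The partners are distinct. Since $V$ and $W$ are cliques, the members of $T$ and their partners induce $CP_{|T|}$. Hence $|T|\le t$.

A clique of $G_{xy}$ that contains $T$ has no member in $N(T)=N(V)$. It therefore remains a clique when all of $V$ is added. If it is maximal, it already contains $V$. So $T$ is a 0-anchor. □

When all ranges intersect, this algorithm solves a single linear program.

### 5.2 Bounding $S$ when $M$ is small

For an individual graph, we know only that $t\le\log_2M$. The running time in Th. 6 may then be quasi-polynomial in $n$ and $M$. We make it polynomial by using approximate anchors.

We use the following standard fact, which combines the expanders of [9] with the hitting property of expander walks [10]; see also [11, Ch. 4]. There are absolute constants $D$ and $c>0$ such that, for every finite non-empty set $K$, a $D$-regular multigraph on $K\times K$ can be constructed in polynomial time with this property: a random walk with $k$ vertices and a uniform start avoids any given vertex set of density at least $\gamma$ with probability at most $\exp(-c\gamma k)$.

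**Theorem 7.** For every $0<\eta\le1$, a $(\frac32+\eta)$-bound can be computed deterministically in time $(2M)^{O(1/\eta)}\,\mathrm{poly}(n,d)$.

*Proof:* Set $\gamma=\eta/9$ and $k=\lceil\ln(2M)/(c\gamma)\rceil$. For each maximal clique $K_0$ of $G$, list all walks with $k$ vertices in the multigraph on $K_0\times K_0$. For each walk, add to $\mathcal T$ every subset of the set of first coordinates that it visits. Then

$$|\mathcal T|\le Mn^2(2D)^k=n^2(2M)^{O(1/\eta)},$$

which gives the stated running time for Alg. 1.

Choose a maximal clique $K_0\supseteq V$. Call a maximal clique $K$ of $G_{xy}$ *bad* if $|V\setminus K|>\gamma|K_0|$. Distinct maximal cliques of $G_{xy}$ extend to distinct maximal cliques of $G$, so at most $M$ are bad.

For each bad $K$, a random walk avoids $(V\setminus K)\times K_0$ with probability at most $1/(2M)$. Some walk therefore meets all of these sets. Let $T$ consist of its first coordinates that belong to $V$. Then $T\in\mathcal T$, and no bad clique contains $T$. So $T$ is a $\gamma\omega$-anchor of $V$. The same argument applies to $W$.

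By Th. 5 and Th. 1,

$$L\ge S-2\gamma\omega\ge(1-3\gamma)S.$$

We return $L/(1-3\gamma)$. This is at least $S$. By Th. 4, it is at most $\frac32S/(1-\eta/3)\le(\frac32+\eta)S$. □

## 6 Limitations of Sensitivity Bounds

All our constructions use the same estimate. By the triangle inequality for symmetric differences, every $Z\subseteq Q$ satisfies

$$S\le2\max_{r\in\Omega}|P(r)\,\triangle\,Z|. \tag{13}$$

### 6.1 Complete graphs and cocktail party graphs

Let $H$ be a graph on $\{1,\dots,m\}$, and let $\mathrm{ind}(H)$ be the size of its largest independent set. We encode $H$ in two query sets whose overlap graphs depend only on $m$.

The set $Q_1(H)$ uses attributes $r_1,\dots,r_m\in\{-1,0,1\}$. For every vertex $j$, it has the two queries $r_j\ge0$ and $r_j\le0$. We call the set of these $2m$ queries $Z$. For every $j$, it also has the query

$$c_j:\quad r_j\ge0,\ \text{ and } r_k\le0\text{ for every neighbor }k\text{ of }j.$$

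The set $Q_2(H)$ uses additional attributes $w_1,\dots,w_m\in\{-1,1\}$. It consists of $Z$ and, for every $j$, the two queries

$$\begin{aligned}
c_j^+&:\quad w_j=1,\ \ r_j\ge0,\ \text{ and } r_k\le0\text{ for every neighbor }k\text{ of }j;\\
c_j^-&:\quad w_j=-1,\ \ r_j\le0,\ \text{ and } r_k\ge0\text{ for every neighbor }k\text{ of }j.
\end{aligned}$$

All queries in $Q_1(H)$ contain the zero record, so its overlap graph is complete. In $Q_2(H)$, the queries $c_j^+$ and $c_j^-$ are disjoint. Every other pair shares a record with $r=0$ and a suitable $w$. This overlap graph is thus $CP_m$ together with $2m$ vertices adjacent to all others. It is an induced subgraph of $CP_{3m}$.

**Theorem 8.** If $I$ and $I'$ are disjoint independent sets of $H$, then

$$3|I\cup I'|\le S(Q_1(H))\le2m+2\,\mathrm{ind}(H),$$

$$4|I\cup I'|\le S(Q_2(H))\le2m+4\,\mathrm{ind}(H).$$

*Proof:* For the lower bounds, let $x$ have $r_j=1$ on $I$, $r_j=-1$ on $I'$, and $r_j=0$ elsewhere. For $Q_2(H)$, also set $w_j=-1$ on $I'$ and $w_j=1$ elsewhere. Let $y=-x$.

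Take $j\in I$. Both queries of $Z$ with index $j$ separate $x$ and $y$. Since $I$ is independent, $c_j$ and $c_j^+$ contain $x$ but not $y$, while $c_j^-$ contains $y$ but not $x$. For $j\in I'$, the same holds with the records exchanged. So every query with an index in $I\cup I'$ separates $x$ and $y$.

For the upper bounds, fix a record and consider the symmetric difference between its popularity set and $Z$. Index $j$ contributes one member of $Z$ if $r_j\ne0$, and none otherwise. It contributes at most one query outside $Z$. Call $j$ *exceptional* if it contributes two queries in total.

If $j$ is exceptional and $r_j=1$, then the record lies in $c_j$ or $c_j^+$, so no neighbor $k$ of $j$ has $r_k=1$. These indices form an independent set. The exceptional indices with $r_j=-1$ likewise form an independent set for $Q_2(H)$, and there are none for $Q_1(H)$.

The symmetric difference therefore has size at most $m+\mathrm{ind}(H)$ for $Q_1(H)$, and at most $m+2\,\mathrm{ind}(H)$ for $Q_2(H)$. Eq. 13 completes the proof. □

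**Corollary 1.** No upper bound on $S$ that depends only on the overlap graph has a worst-case factor below 2, regardless of the time spent computing it.

*Proof:* If $H$ has no edges, then $S(Q_2(H))=4m$. If $H$ is complete, then $S(Q_2(H))\le2m+4$. The two overlap graphs are equal, and $m$ is arbitrary. □

Together with Th. 1, this shows that the union bound of [3] has the best possible factor among bounds of its kind.

For computational lower bounds, we use a theorem of Bansal and Khot [12]. Assuming the UGC, for every sufficiently small constant $\delta>0$, it is NP-hard to distinguish between the following cases for an $m$-vertex graph $H$:

- $H$ has two disjoint independent sets, each of size at least $(\frac12-\delta)m$;
- $\mathrm{ind}(H)\le\delta m$.

**Theorem 9.** Assume the UGC. For every constant $\rho<3/2$, computing a $\rho$-bound is NP-hard even when $G$ is complete. For every constant $\rho<2$, it is NP-hard even when $G$ is an induced subgraph of a cocktail party graph.

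*Proof:* By Th. 8, $S(Q_1(H))$ is at least $3(1-2\delta)m$ in the first case and at most $(2+2\delta)m$ in the second. For $Q_2(H)$, the corresponding values are $4(1-2\delta)m$ and $(2+4\delta)m$. The ratios tend to $3/2$ and $2$ as $\delta\to0$. Once the ratio exceeds $\rho$, a $\rho$-bound distinguishes the two cases. □

### 6.2 Graphs with two maximal cliques

The optimality of the constant $3/2$ in Th. 6 and Th. 7 does not depend on the UGC.

We use a theorem on learning conjunctions [13], [14]. The input is a list of $N$ Boolean vectors, each labeled positive or negative. A conjunction of literals, possibly empty or contradictory, *agrees* with a positive example if it accepts it, and with a negative example if it rejects it. For every sufficiently small constant $\delta>0$, it is NP-hard to distinguish between the following cases:

- some conjunction agrees with at least $(1-\delta)N$ examples;
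- every conjunction agrees with at most $(\frac12+\delta)N$ examples.

**Theorem 10.** For every constant $\rho<3/2$, computing a $\rho$-bound is NP-hard even when $G$ has exactly two maximal cliques.

*Proof:* We may assume that at least $(\frac12-\delta)N$ examples are positive. Otherwise, a contradictory conjunction rules out the second case.

Introduce an attribute $z_\ell\in\{0,1\}$ for each literal $\ell$, and one more attribute $w\in\{0,1\}$. A vector $z$ represents the conjunction of the literals with $z_\ell=1$. For an example $f$, let $q_f$ be the box requiring $z_\ell=0$ for every literal that is false on $f$. Thus $(z,w)\in q_f$ exactly when $z$ accepts $f$.

For each negative example $f$, include the query $q_f$, and let $Z$ be the set of these queries. For each positive example $f$, include the two queries $q_f\cap\{w=0\}$ and $q_f\cap\{w=1\}$. Every query admits $z=0$, so two queries are disjoint exactly when they require different values of $w$. Hence $G$ has two maximal cliques.

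For every record $(z,w)$, the number $|P(z,w)\,\triangle\,Z|$ equals the number of examples with which $z$ agrees. In the second case, Eq. 13 therefore gives $S\le(1+2\delta)N$.

In the first case, let $z^*$ agree with at least $(1-\delta)N$ examples. The records $(z^*,0)$ and $(0,1)$ are separated by:

- the query of every negative example that $z^*$ rejects;
- the query with $w=0$ of every positive example that $z^*$ accepts;
- the query with $w=1$ of every positive example.

So $S\ge(1-\delta)N+(\frac12-\delta)N$. The ratio between the two cases tends to $3/2$ as $\delta\to0$. □

### 6.3 Classification of hereditary classes

**Theorem 11.** Let $\mathcal G$ be a hereditary class of graphs. Consider query sets that satisfy Sec. 2.1 and whose overlap graphs belong to $\mathcal G$. Exactly one of the following cases applies.

1. $\mathcal G$ omits some complete graph. Then $S$ can be computed exactly in polynomial time.
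2. $\mathcal G$ contains every complete graph but omits some cocktail party graph. Then a $3/2$-bound can be computed in polynomial time. Assuming the UGC, every smaller constant factor is NP-hard.
3. $\mathcal G$ contains every cocktail party graph. Assuming the UGC, every constant factor below 2 is NP-hard. If maximum clique is solvable in polynomial time on $\mathcal G$, then a 2-bound can be computed in polynomial time.

*Proof:* The cases are exhaustive. They are exclusive because $CP_k$ has a clique of size $k$ and $\mathcal G$ is hereditary.

In case 1, $\omega$ is bounded and $M\le(n+1)^\omega$, so Th. 2 runs in polynomial time.

In case 2, $t$ is bounded, so Th. 6 runs in polynomial time. The first part of Th. 9 gives hardness.

In case 3, $\mathcal G$ contains all induced subgraphs of cocktail party graphs, and the second part of Th. 9 gives hardness. The graph $G[Q_0]$ of Th. 1 belongs to $\mathcal G$, so one maximum clique computation in the class yields the 2-bound $n_1+2\omega_0$. □

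For example, planar graphs fall under case 1, interval and chordal graphs under case 2, and cographs and perfect graphs under case 3. Graphs with two maximal cliques are interval graphs. For interval and chordal graphs, Th. 10 therefore makes the factor $3/2$ optimal assuming only P $\ne$ NP.

## 7 Related Work

**Sensitivity of range queries.** Xiao and Tao [2] proved NP-hardness, introduced popularity sets, and bounded sensitivity by twice their maximum size. That bound is within a factor of 2 whenever some record lies in no range. The closest work to ours is that of Inan, Gursoy and Saygin [3], from which we take the overlap graph, Eq. 1 and the union bound. Cor. 1 extends their example of equal graphs with unequal sensitivities to the largest possible ratio. We know of no earlier guarantee below 2 in time polynomial in the input size and the number of maximal cliques.

**Other models of sensitivity.** If neighboring databases differ by adding or removing a record, the sensitivity of COUNT range queries equals $\omega$ [3]. The factors $3/2$ and $2$ in Tab. 1 are thus specific to replacement. Smith et al. [15] study the maximum number of queries sharing a record for more general predicates, and bound it by clique and chromatic numbers. Arapinis et al. [16] study the sensitivity of relational counting queries, including joins. Mechanisms that change the queries before adding noise, such as the matrix mechanism [17], address a different problem. Our hardness results concern the computation of sensitivity and are not lower bounds on the error of such mechanisms.

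**Approximation techniques.** Rounding a linear program with a shared random threshold is a standard method; see, for example, [18]. Eq. 6 is the usual clause constraint for maximum satisfiability, where Goemans and Williamson [19] combine linear programming with a uniformly random assignment. Our rounding applies these ideas to two records at once, through thresholds summing to $1/2$ and opposite corners. The anchors in Th. 7 come from the usual argument for $\varepsilon$-nets [20], derandomized by expander walks [10]. The relation between maximal cliques and cocktail party graphs is classical [7], [8]. Our reductions are short because they start from the hardness theorems of [12], [13] and [14].

## 8 Conclusion

For COUNT range queries under record replacement, solving the clique problems on the overlap graph does not make sensitivity easy to compute, but it does make it approximable. One maximum clique computation gives a factor of 2. The list of maximal cliques, combined with the ranges, gives any fixed factor above $3/2$ in time polynomial in that list and the input, and no constant below $3/2$ is possible unless P $=$ NP. Assuming the UGC and P $\ne$ NP, the only optimal factors on hereditary classes with tractable maximum clique are $1$, $3/2$ and $2$.

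These are worst-case guarantees. Alg. 1 may solve many linear programs, and we have not evaluated it experimentally. It remains open whether the factor $3/2$ itself can be reached in time polynomial in $n$, $d$ and $M$ for arbitrary overlap graphs.
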